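# Complexity Is Not Enough: Intransitive Feature Learning under Spurious Correlations

Claude

*Autonomous unpublished manuscript*

## Abstract

Simplicity bias is usually understood as a ranking: every feature has a complexity, and a network offered two equally predictive features takes the simpler one. We prove that in general no such ranking exists. In the Boolean spurious-feature model of Qiu, Kuang and Goel, we follow online SGD on both layers of a two-layer ReLU network from random initialization to small loss. For a family of nonlinear features, we obtain an explicit formula for which feature is learned and when. It shows that (1) the pairwise preferences of SGD can form any tournament, including cycles, (2) the times needed to learn the features alone can be prescribed independently of that tournament, (3) last layer retraining with bounded weights does not recover the losing feature, and (4) no fixed number of complexity measures, compared by a polynomial rule of fixed degree, predicts the winner noticeably better than a coin in the worst case.

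## 1 Introduction

When two features predict the label equally well, neural networks often use only one of them [STR+20]. The standard explanation is that the chosen feature is simpler. Experiments have found consistent orders of preference among features [HL20, SOC+22], and several quantities have been proposed to explain them [LJLP21, HMFM24, MEG+26]. Qiu, Kuang and Goel [QKG24] pointed out that the field has no precise computational definition of simplicity. They proposed to use the time that gradient training needs to learn a feature, and built a Boolean model in which any two features can compete. They left the end-to-end dynamics of that model open.

These proposals all assume that the outcome of a competition can be read off from scores assigned to each feature separately. We solve the dynamics for a family of features in the model of [QKG24], and show that this assumption fails whatever the scores are. Our main findings are as follows.

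- **An explicit law decides which feature is learned.** Each feature has an arrival time, defined by a one-dimensional integral. The first to arrive takes over almost all neurons. A feature's arrival time depends on its rival.
- **Every tournament occurs.** In particular, there are three features such that SGD prefers the first to the second, the second to the third, and the third to the first. Each preference is nearly total and holds with probability tending to one.
- **Learning time in isolation does not constrain the outcome.** The ignored feature can be faster to learn alone than the chosen one, by any constant factor.
- **Additional complexity measures do not help.** Scoring each feature by any fixed number of real parameters fails on about half of all pairs.

### 1.1 Related Work

**Ranking features.** Feature preference has been related to decodability at initialization [HL20], Kolmogorov complexity [SOC+22], extractability [LJLP21], availability [HMFM24] and description length [MEG+26]. Our results do not dispute these observations. They show that no such principle holds for all features, even for one fixed learning algorithm.

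**Dynamics under spurious correlations.** The theory in [QKG24] treats individual phases of training under assumptions on the state of the network. Gradient starvation [PKB+21] describes competition through the loss in a linearized model. The closest work is by LaBonte and Muthukumar [LM26]. They prove that SGD on a two-layer ReLU network prefers a linear spurious feature to XOR when the minority group has mass $o(1/\log n)$ in dimension $n$. There the simpler feature wins. Here both features are nonlinear, the minority mass can be a small constant, and either feature can win. Unlike [LM26], we make no attempt at sample efficiency.

**Learning Boolean functions.** Parities and staircases are studied in [BEG+22, ABM23]. From Glasgow's analysis of XOR [Gla24] we borrow the separation into a phase that finds a feature and a phase that fits it, together with the use of reflections and fine Gaussian approximations of Boolean sums.

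**Impossibility results.** Razin and Cohen [RC20] and Vardi and Shamir [VS21] show that implicit bias need not be described by a norm or a regularizer on the parameters. Our statement concerns features, and is modeled on McGarvey's theorem that majority voting realizes every tournament [McG53].

## 2 Boolean Competing Features Dataset

We use the distribution of [QKG24]. An input $x\in\{\pm1\}^n$ consists of a core block, a spurious block and irrelevant coordinates. The blocks carry unbiased Boolean functions $f_c$ and $f_s$, and the label is $y=f_c$. For $\lambda\in[\frac12,1]$, put $\rho_c=1$ and $\rho_s=2\lambda-1$. The distribution $\mathcal D_\lambda$ has density $1+\rho_sf_cf_s$ with respect to the uniform distribution, so the features agree with probability $\lambda$.

At $\lambda=1$ the two features are equally predictive. At $\lambda=\frac12$ the core feature is learned *alone*. Unless marked otherwise, $\mathbb E$, $\mathbb P$ and $\|\cdot\|_2$ refer to uniform $x$, which is the group-balanced distribution. The letter $G$ denotes a standard Gaussian, and $\varphi$ is its density.

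**Boolean functions: perturbed XORs of majorities.** A feature has three parameters, none depending on $n$: an odd integer $k\ge1$, a number $d>0$, and a finite union $W$ of compact intervals in $(0,\infty)$. Its block contains

- $k+1$ *hard bits* $p=(z,p_1,\dots,p_k)$,
- $\lfloor\sqrt n\rfloor$ *soft bits*, whose sum normalized to unit variance is $g$,
- three extra bits $q_1,q_2,q_3$.

Let $S=k^{-1/2}\sum_lp_l$ and $\chi_k=z\operatorname{sgn}S$. The function $\chi_k$ has degree $k+1$, and $\chi_1$ is XOR. For large $n$, define $g_n>0$ by $2\varphi(g_n)=d/\log n$, and set

$$
f=\begin{cases}\operatorname{sgn} g&\text{if }|g|>g_n,\\ q_1q_2q_3&\text{if }|g|\in W,\\ \chi_k&\text{otherwise.}\end{cases}
$$

This function is unbiased. It differs from $\chi_k$ on a fraction at most $\mathbb P(|G|\in W)+o(1)$ of inputs. We write $\gamma_k=\mathbb E|S|$. Since $\gamma_{k+2}/\gamma_k=\sqrt{k(k+2)}/(k+1)$, these numbers strictly decrease in $k$.

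**Why these features?** The first case gives the feature a faint linear signal, which moves the kinks of the ReLUs. The second case hides $\chi_k$ on a small set. A neuron detects $\chi_k$ only on inputs near its kink, so each feature is examined on inputs chosen partly by its rival.

## 3 Main Findings

We train $h(x)=\frac1m\sum_{i=1}^ma_i\sigma(w_i\cdot x)$, where $\sigma$ is the ReLU and $\sigma'(0)=\frac12$. The loss is $2\log(1+e^{-yh})$, whose chance level is $2\log2$. Online SGD updates both layers simultaneously:

$$
w_i\leftarrow w_i+\eta\,a_i\big(y-\tanh\tfrac h2\big)\sigma'(w_i\cdot x)\,x,\qquad a_i\leftarrow a_i+\eta\big(y-\tanh\tfrac h2\big)\sigma(w_i\cdot x).
$$

Updates may be averaged over fresh minibatches of any size. Time is $\eta$ times the number of steps. We assume $\log^6n\le m\le n^{O(1)}$ and $\eta\le1/(mn^8)$.

All initial weights are independent. Each $a_i(0)=\bar a_i$ is a uniform sign. Each coordinate of $w_i(0)$ is uniform on a symmetric interval, with variance $\tau^2/n$. Here $\tau=\theta/\log n$ for a constant $\theta>0$. All limits are as $n\to\infty$.

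Following [QKG24], we measure both the prediction and what a retrained last layer can decode [KIW23]. The *correlation* of a feature $f$ is $\mathbb E[f\operatorname{sgn}h]$. Fix an accuracy $\varepsilon\in(0,\frac12)$ and an arbitrarily large constant $H$.

- The network *relies on* $f$ if its loss on $\mathcal D_\lambda$ is at most $\varepsilon$ and the correlation of $f$ is at least $1-\varepsilon$.
- It *ignores* $f$ if the correlation of $f$ is at most $\varepsilon$ in absolute value, and every last layer $a'$ with $\frac1m\sum_i(a_i')^2\le H^2$ has loss at least $2\log2-\varepsilon$ for predicting $f$ on uniform inputs.

**(R1) The first feature to arrive takes over the network.** For $b\in\{c,s\}$, define

$$
V_b(t)=4\rho_bd_b(1-e^{-t/8}),\qquad \Sigma^2=\theta^2+V_c^2+V_s^2,
$$

$$
\Lambda_b(t)=\rho_b\gamma_{k_b}\int_0^t\frac{\mathbb P\big(|G|\sqrt{1-V_b^2/\Sigma^2}\notin W_b\big)}{\sqrt{2\pi}\,\Sigma}\,dt'. \tag{1}
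$$

The *arrival time* of feature $b$ is the solution of $\Lambda_b(t)=\frac12$, or $\infty$ if $\rho_b=0$. When the two arrival times differ, the earlier feature is the *winner* and the other is the *loser*. Put

$$
\varepsilon'=\mathbb P(|G|\in W_c)+\mathbb P(|G|\in W_s)+(1-\lambda)\mathbf 1\{\text{the winner is spurious}\}.
$$

**Theorem 1.** *Suppose the winner has parameter $k$ and arrival time $T$. There are constants $t_\varepsilon=t_\varepsilon(k)$ and $\varepsilon_0=\varepsilon_0(k,\varepsilon,H)>0$ such that the following hold with probability $1-o(1)$.*

*(a) Throughout $[\varepsilon,T-\varepsilon]$, the loss is $2\log2+o(1)$ and both correlations are $o(1)$.*

*(b) All but an $\varepsilon$ fraction of the neurons are captured by the winner. That is, at some time $T+o(1)$ depending on $i$, the winner's hard bits carry a fraction at least $1-\varepsilon$ of $\|w_i\|^2$. Until then, the loser's hard bits carry a fraction $o(1)$.*

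*(c) If $\varepsilon'\le\varepsilon_0$, then throughout $[T+t_\varepsilon,T+H]$ the network relies on the winner and ignores the loser.*

**(R2) Preferences and learning times are both arbitrary.** A tournament specifies, for each pair $i\ne j$, which of the two beats the other.

**Theorem 2.** *Fix any tournament on $\{1,\dots,N\}$, any distinct odd numbers $k_1,\dots,k_N$, and any times $T_1,\dots,T_N\ge1$. Let $t_\varepsilon=\max_it_\varepsilon(k_i)$. There are $\lambda_0<1$ and $\theta_0>0$ such that, for every $\theta\le\theta_0$, there are features $f_1,\dots,f_N$ with the following properties. Each $f_i$ agrees with $\chi_{k_i}$ on all but an $\varepsilon$ fraction of inputs, and with probability $1-o(1)$:*

*(a) When $f_i$ is learned alone, its correlation is $o(1)$ throughout $[\varepsilon,T_i-\varepsilon]$, and the network relies on it throughout $[T_i+t_\varepsilon,T_i+H]$.*

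*(b) Suppose that $i$ beats $j$ and $\lambda\in[\lambda_0,1]$. Whichever of $f_i,f_j$ is the core feature, the network trained on this pair relies on $f_i$ and ignores $f_j$ throughout $[1+t_\varepsilon,H]$.*

*For arbitrary $\theta>0$, there are features satisfying (b) on the window $[T+t_\varepsilon,T+H]$, where $T$ is the winner's arrival time.*

For example, take a three-cycle with $(T_1,T_2,T_3)=(K,K^2,K^3)$ and $H=K^4$, for large $K$. We can make $f_3$ beat $f_1$. Alone, $f_1$ is learned by time $K+t_\varepsilon$. In the presence of the much slower $f_3$, it is still ignored at time $K^4$.

**(R3) No finite list of complexity measures predicts the winner.** A three-cycle already rules out every real-valued notion of simplicity. Larger tournaments give more.

**Corollary 3.** *Fix $\theta>0$ and an integer $r$. There is a finite family of features such that, at $\lambda=1$, every pair has a winner as in Theorem 1(c), and the following holds. For every map $C$ from features to $\mathbb R^r$ and every polynomial $P$ of degree at most $r$, the rule "$f$ wins against $f'$ if and only if $P(C(f),C(f'))>0$" is correct on at most a fraction $\frac12+\varepsilon$ of ordered pairs.*

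**(R4) A harder and less predictive feature can capture the neurons.**

**Corollary 4.** *Fix any $\lambda>\frac12$, odd numbers $k_s>k_c$, and $K\ge1$. For small $\theta$, there are features with these parameters such that, alone, the core feature arrives at time $1$ and the spurious feature at time $K$. On $\mathcal D_\lambda$, the spurious feature nevertheless captures the neurons as in Theorem 1(b).*

## 4 Theoretical Explanation

**Setup and notation.** Write $L=\log n$. Decompose $f_b=\chi_bI_b+\psi_b$, where $\chi_b=\chi_{k_b}$ and $I_b$ indicates the third case in the definition of $f_b$. The first term is even in $x$ and $\psi_b$ is odd. Let $u_b$ be the unit vector with $u_b\cdot x=g_b$. The Berry–Esseen theorem gives

$$
\mu:=\mathbb E_{\mathcal D_\lambda}[yx]=\sum_b\rho_b\big(d_b/L+O(n^{-1/5})\big)u_b,\qquad \mathbb P(|g_b|>g_n)=O(1/L).
$$

Set $v(t)=4(1-e^{-t/8})\mu$, so that $\dot v=\mu/2-v/8$.

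From now on, $z,S,\chi,I,k$ without a feature index refer to the winner. Each neuron will receive an orientation $\iota_i=\pm1$. Put $z_i=\iota_iz$ and $S_i=\iota_i\bar a_iS$, so that $\bar a_i\chi=z_i\operatorname{sgn}S_i$. Decompose $w_i$ orthogonally as

$$
w_i\cdot x=\alpha_iz_i+\beta_iS_i+w_i^\perp\cdot x,
$$

and let $\nu_i=\|w_i^\perp\|$ and $M_i=\min\{\alpha_i+\beta_i/\sqrt k,\ \alpha_i+\beta_i\sqrt k\}$.

**Outline.** Training has three phases: a race, a short capture phase, and a fitting phase. We describe each and then design the features. Lemmas 1–3 hold with probability $1-o(1)$. All proofs are in Appendix B.

**The features race at the kink.** At first a neuron's preactivation is close to $\tau G\pm v\cdot x$. Its weights on the hard bits of feature $b$ grow exponentially. The rate is the product of $\rho_b\gamma_{k_b}$, the density of the preactivation at zero, and the probability that $I_b=1$ given that the preactivation is zero. This product is asymptotically $L\dot\Lambda_b$. The weights must grow by a factor $\sqrt n$, which explains (1).

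**Lemma 1.** *For $t\le T-\varepsilon$, we have $\|h-v\cdot x/2\|_2=O(\tau^3)$. For every $\zeta>0$, there are a time $t_1=T+o(1)$, a constant $c_1>0$ and orientations such that:*

1. *On $[0,t_1]$, every $\|w_i\|$ is of order $\tau$, and the weights on the loser's hard bits are $O(\tau^2)$.*
2. *Each of the four values of $(\bar a_i,\iota_i)$ has frequency $\frac14+o(1)$.*
3. *At time $t_1$, all but a fraction $C\zeta$ of the neurons satisfy $\alpha_i,\beta_i\ge c_1\tau$ and $\|w_i^\perp\|_\infty=O(\tau^2)$, where $C$ is absolute. We call these neurons good.*

**The winner captures the neurons.** Once $\alpha_i$ and $\beta_i$ are comparable to $\nu_i$, their sum keeps growing while $\nu_i$ does not.

**Lemma 2.** *For every $\delta>0$, each good neuron has a time $t_{2,i}=t_1+O(\tau)$ at which $\nu_i\le\delta M_i$ and $M_i\ge c_1\tau/2$. Between $t_1$ and $t_{2,i}$, we have $\|w_i^\perp\|_\infty=O(\tau^2)$.*

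**Captured neurons stay captured.** The kink of a captured neuron lies on inputs of the opposite class, where it has a stabilizing effect. This lets us follow the nonsmooth dynamics until the loss is small.

**Lemma 3.** *There is a curve $(a^*,\alpha^*,\beta^*)$, depending only on $k$, with $a^*\ge1$ and with $\alpha^*,\beta^*$ nondecreasing and unbounded, for which the following holds. Start the curve at time $t_1$, and put $a_i^*=\bar a_ia^*$ and $w_i^*\cdot x=\alpha^*z_i+\beta^*S_i$. If $\delta\le\delta_0(k,H)$ and $\zeta,\sqrt{\varepsilon'}\le\delta^2$, then every good neuron satisfies*

$$
|a_i-a_i^*|+\|w_i-w_i^*\|\le C(k,H)\,\delta^2\qquad\text{on }[t_1,t_1+H+1].
$$

**A feature can recognize its rival.** Suppose $d_j\gg d_i$. At the kink, $|g_j|$ is then confined to values of order $d_i/d_j$. These values are rare under the data distribution, and their scale identifies the rival $i$. By including that scale in $W_j$ or leaving it out, we decide this contest without changing the outcome of any other.

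**Lemma 4.** *Fix a tournament, odd numbers $k_1>\dots>k_N$, and constants $\rho_0\in(0,1]$ and $\varepsilon_1>0$. For every $\theta>0$, there are parameters $(d_j,W_j)$ with $\mathbb P(|G|\in W_j)\le\varepsilon_1$ such that, for $i<j$, for $2\lambda-1\ge\rho_0$, and for either choice of core feature:*

1. *If $i$ beats $j$, then $f_i$ arrives first.*
2. *If $j$ beats $i$ and $\rho_0\gamma_{k_j}>\gamma_{k_i}$, then $f_j$ arrives first.*

*Given $T_1,\dots,T_N\ge1$, for all small $\theta$ one can also arrange that $f_j$ alone arrives at time $T_j$, and that in every pair the first arrival is at most $1$.*

## 5 Conclusion

For two-layer ReLU networks, being easier to learn is not a property of a single feature. Competing features share neurons, and each changes the inputs on which the other is detected. This interaction can produce every pattern of pairwise preferences.

The result has limits. Our features are constructed, and we do not claim that cycles are common in natural data. The first layer starts at scale $1/\log n$, and the horizon $H$ is arbitrary but fixed. All our features have Fourier weight at degree two, and their learning times differ by arbitrary constants, not by powers of $n$. It remains open whether cycles can persist forever, or occur among features whose learning times are polynomially separated.

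# Appendix

## A Background

### A.1 Standard tools

Linear forms in $x$ are sub-Gaussian, and Bessel's inequality gives $\|\mathbb E[\Psi x]\|\le\|\Psi\|_2$. Every input distribution below has density at most $2$, so these facts hold for each of them up to constants. We also use three classical results.

- **Berry–Esseen.** The Kolmogorov distance between $w\cdot x$ and $\|w\|G$ is at most $\|w\|_\infty/\|w\|$.
- **Selberg's functions** [Vaa85]. For a bounded interval $J$ and $\Theta>0$, there are continuous integrable functions $B_-\le\mathbf 1_J\le B_+$ with Fourier transforms supported in $[-\Theta,\Theta]$ and $\int(B_+-B_-)\le C/\Theta$.
- **Warren's bound** [War68, GJ95]. A list of $M$ real polynomials of degree at most $D$ in $K\le M$ variables has at most $(8eDM/K)^K$ sign patterns.

### A.2 A local limit theorem

Let $\xi_i$ be the restriction of $w_i(0)$ to the irrelevant coordinates.

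**Lemma A.1.** *There are constants $c_0,C>0$ such that the following holds with probability $1-o(1)$. For every $i$, every $\kappa\in[L^{-3/2},c_0]$, every $\xi$ on the irrelevant coordinates with $\|\xi-\xi_i/\tau\|\le\kappa$, and every bounded interval $J$,*

$$
|\mathbb P(\xi\cdot x\in J)-\mathbb P(G\in J)|\le C\kappa\,(|J|+n^{-1/2}).
$$

*Proof.* Put $\xi^0=\xi_i/\tau$, and apply sines coordinatewise. With high probability, for all $i$, we have $\|\xi^0\|=1+O(n^{-1/3})$ and

$$
\|\sin(t\xi^0)\|\ge c\min(|t|,\sqrt n)\qquad(|t|\le n).
$$

For $|t|\le\sqrt n/2$, this follows from $|t\xi_l^0|\le\sqrt3/2$. For larger $|t|$, each $\sin^2(t\xi_l^0)$ has mean bounded below, so Hoeffding's inequality and a net in $t$ apply.

Since sine is 1-Lipschitz, the same bound holds for $\xi$, with constant $c/2$, when $|t|\le\Theta:=c\sqrt n/(2\kappa)$. We have $|\cos a|\le e^{-\sin^2(a)/2}$, $|\cos a-e^{-a^2/2}|\le a^4$, and $\sum_l\xi_l^4\le C\kappa^4$. Hence, in this range,

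$$
\Big|\prod_l\cos(t\xi_l)-e^{-t^2\|\xi\|^2/2}\Big|\le\min\big\{Ct^4\kappa^4,\ 2e^{-c'\min(t^2,n)}\big\}\le C\kappa|t|e^{-c''\min(t^2,n)}.
$$

As $\|\xi\|=1+O(\kappa)$, the characteristic functions of $\xi\cdot x$ and $G$ differ by $O(\kappa)$ in $L^1[-\Theta,\Theta]$. Fourier inversion gives

$$
|\mathbb EB_\pm(\xi\cdot x)-\mathbb EB_\pm(G)|\le C\kappa(|J|+1/\Theta).
$$

Finally, $\mathbb E(B_+-B_-)(G)\le C/\Theta=O(\kappa n^{-1/2})$. ∎

### A.3 From SGD to differential inequalities

We have $\mathbb E_{\mathcal D_\lambda}[y\Psi]=\sum_b\rho_b\mathbb E[f_b\Psi]$ and $\sigma'=(1+\operatorname{sgn})/2$. Odd functions have mean zero, so the expected velocity of $w_i$ is $a_i(F(w_i)-\Phi_i)$, where

$$
F(w)=\frac\mu2+\frac12\sum_b\rho_b\,\mathbb E[\chi_bI_b\operatorname{sgn}(w\cdot x)\,x],\qquad \Phi_i=\mathbb E_{\mathcal D_\lambda}\big[\tanh\tfrac h2\,\sigma'(w_i\cdot x)\,x\big]. \tag{A1}
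$$

Define a continuous path by integrating, from the initialization, the expected velocity at the current SGD iterate. At step times, its difference from the iterates is a martingale. Stop when some neuron's norm exceeds a large constant. On any fixed time interval, the martingale then has total second moment $O(\eta mn)=O(n^{-7})$. By Doob's inequality, the path and the iterates stay within $n^{-3}$ of each other with probability $1-o(1)$. The expected velocities satisfy $\|\dot w_i\|\le3|a_i|$ and $|\dot a_i|\le3\|w_i\|$, so by Gronwall's inequality the stop does not occur.

Below, $(a_i,w_i)$ denotes this path. Each velocity estimate is applied at the nearby iterate. Restating it on the path costs $O(n^{-2})$, which the displayed errors absorb. For this purpose, a bound on the derivative of a norm is only needed when that norm exceeds $1/n$. By homogeneity, $a_i^2-\|w_i\|^2$ is conserved up to $O(n^{-3})$. In particular, $a_i$ keeps its sign and $|a_i|\ge\frac12$.

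## B Theory

In B.1 and B.2, constants may depend on $\theta$, $\lambda$ and the feature parameters.

### B.1 The race: proof of Lemma 1

We work on $t\le T+1$. Let $\omega_{i,b}$ be the weights of neuron $i$ on the hard bits of feature $b$. Put

$$
\bar w_i=\xi_i+\bar a_iv,\qquad \Delta=\max_i\|w_i-\bar w_i\|,\qquad \kappa=L^{-3/2}+\Delta/\tau,
$$

and let $A_b=\max_i\|\omega_{i,b}\|$ and $A=A_c+A_s$. Initially $\Delta=O(\tau n^{-1/4})$ and $A=O(\tau n^{-1/2})$.

Steps 1–4 assume that $\kappa$ is below a small constant, which Step 5 verifies. Under this assumption, $\|w_i\|$ is of order $\tau$ and $a_i=\bar a_i+O(\tau^2)$. Let $\varphi_\tau$ be the density of $\tau G$.

**Step 1: linearizing a gate.** Write $w=w_i=w^0+w^1$, where $w^1$ is the projection of $w$ on a subspace supported on $O(1)$ coordinates. Then $\|w^1\|=O(\tau\kappa)$. Condition on those coordinates and on both feature blocks. Lemma A.1 applies to the remaining sum and gives

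$$
\mathbb P\big(|w^0\cdot x|\le a\ \big|\ \text{conditioned coordinates}\big)\le C(La+n^{-1/2}). \tag{B1}
$$

The same bound holds for $\bar w_i$. Moreover, if $\Psi$ depends only on the conditioned coordinates and $\|\Psi\|_2=O(1)$, then

$$
\mathbb E\big[\Psi\,(\operatorname{sgn}(w\cdot x)-\operatorname{sgn}(w^0\cdot x))\big]=2\,\mathbb E\big[\Psi\,(w^1\cdot x)\varphi_\tau(v\cdot x)\big]+O\big(\kappa(L\|w^1\|+n^{-1/2})\big). \tag{B2}
$$

Indeed, the signs differ when $w^0\cdot x$ lies in an interval of length $|w^1\cdot x|$ ending at zero. Lemma A.1 therefore gives (B2) with $\varphi_\tau$ evaluated at the conditioned part of $w^0\cdot x$. That part is within $O(\tau\kappa)$ of $\bar a_iv\cdot x$ in $L^2$, and $\varphi_\tau$ is even and $O(\tau^{-2})$-Lipschitz.

**Step 2: the output is nearly linear.** For fixed $x$ and real $a$, the variables $\bar a_i\sigma(\xi_i\cdot x+\bar a_ia)$ are independent over $i$. They have mean $a/2$ and sub-Gaussian norm $O(\tau+|a|)$. We apply concentration with $m\ge L^6$, take a net over $|a|\le C\tau\sqrt L$, and use Markov's inequality over $x$. With high probability, for all $t$ and all $x$ outside a set of measure $n^{-8}$,

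$$
\frac1m\sum_i\bar a_i\sigma(\bar w_i\cdot x)=\frac{v\cdot x}2+O(\tau^3).
$$

The left side differs from $h$ by a function of sub-Gaussian norm $O(\tau^3+\Delta)$. Put $Q=\tanh(h/2)-v\cdot x/4$. Using $|\tanh a-a|\le|a|^3$, we obtain

$$
\|h-v\cdot x/2\|_2+\|Q\|_2\le C(\tau^3+\Delta),\qquad \mathbb P(|Q|>C\kappa)=O(n^{-8}). \tag{B3}
$$

Sets of measure $O(n^{-8})$ contribute negligibly to all estimates below.

**Step 3: the drift.** We claim that

$$
\|F(w_i)-\mu/2\|\le C\sqrt{LA+n^{-1/2}},\qquad \|\Phi_i-v/8\|\le C\big(\tau^3+\Delta+\tau\sqrt{LA+n^{-1/2}}\big). \tag{B4}
$$

The function $\chi_b$ is orthogonal to constants and to linear functions of its hard bits. So term $b$ in (A1) vanishes if $\omega_{i,b}$ is set to zero. Bessel's inequality and (B1) bound the cost of doing so, which proves the first claim.

In $\Phi_i$, replace $\tanh(h/2)$ by $v\cdot x/4$, using (B3). Then expand the density $1+\rho_sf_cf_s$.

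- The constant term gives exactly $v/8$, by oddness.
- A term containing some $\chi_b$ is bounded as above, with an extra factor $\tau$.
- The remaining term is $\frac{\rho_s}8\mathbb E[\psi_c\psi_s(v\cdot x)x]$, again by oddness. It is $O(\tau^3)$, because $\psi_c$ and $\psi_s$ are independent and centered, with linear coefficients of norm $O(\tau)$.

This proves (B4). Since $\dot v=\mu/2-v/8$, it follows that

$$
\dot\Delta\le C\big(\Delta+\tau^3+\sqrt{LA+n^{-1/2}}\big). \tag{B5}
$$

**Step 4: the hard bits.** Fix $b$, write $p$ for its hard bits, and abbreviate $\omega_i=\omega_{i,b}$. Let $u_z,u_S$ be the unit vectors representing $z$ and $S$ in this block. Then

$$
\mathbb E[\chi_bpp^\top]=\gamma_{k_b}P,\qquad P=u_zu_S^\top+u_Su_z^\top.
$$

Define $r_b=\rho_b\gamma_{k_b}\mathbb E[I_b\varphi_\tau(v\cdot x)]$. For independent standard Gaussians $G,G_c,G_s$, the variable $\theta G+V_cG_c+V_sG_s$ has variance $\Sigma^2$. Given that it equals zero, $G_b$ is centered Gaussian with variance $1-V_b^2/\Sigma^2$. The central limit theorem thus gives, uniformly in $t$,

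$$
r_b=L(\dot\Lambda_b+o(1)).
$$

Put $\bar\sigma_i=\sigma'(\bar w_i\cdot x)$ and $B_{il}=\frac12\bar a_i\bar a_l\mathbb E[\bar\sigma_i\bar\sigma_l]$. We claim that

$$
\dot\omega_i=\bar a_ir_bP\omega_i-\frac1m\sum_lB_{il}\omega_l+O\big(L\kappa(A_b+\tau n^{-1/2})\big). \tag{B6}
$$

Apply (B2) to (A1) with $w^1=\omega_i$. The terms containing $w^0$ vanish under $p\mapsto-p$. The other feature's main term vanishes because its $\chi$ has mean zero. So the hard component of $F(w_i)$ is $r_bP\omega_i$, up to the stated error.

For $\Phi_i$, first note that any bounded function $\Xi$ of the soft and irrelevant bits satisfies

$$
\mathbb E_{\mathcal D_\lambda}[\Xi\,pp^\top]=\mathbb E[\Xi]\,\mathrm{Id}+O(1/L). \tag{B7}
$$

This holds because the other feature averages to zero over its hard and extra bits, unless its $|g|$ exceeds its $g_n$.

Let $\tilde x$ be $x$ with $p$ negated. This reflection preserves $\mathcal D_\lambda$. The hard component of $\Phi_i$ is therefore

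$$
\tfrac12\mathbb E_{\mathcal D_\lambda}\Big[\big(\tanh\tfrac{h(x)}2-\tanh\tfrac{h(\tilde x)}2\big)\sigma'(w_i\cdot x)\,p\Big]+\tfrac12\mathbb E_{\mathcal D_\lambda}\Big[\tanh\tfrac{h(\tilde x)}2\big(\sigma'(w_i\cdot x)-\sigma'(w_i\cdot\tilde x)\big)p\Big].
$$

In the first term, $h(x)-h(\tilde x)=\frac2m\sum_la_l\hat\sigma_l\,\omega_l\cdot p$, where $\hat\sigma_l$ is the average of $\sigma'$ between the two preactivations. Each of $\hat\sigma_l$ and $\sigma'(w_l\cdot x)$ equals $\bar\sigma_l$ except with probability $O(\sqrt\kappa)$. To see this, apply (B1) and Chebyshev's inequality at the threshold $\tau\sqrt\kappa$. Linearizing $\tanh$ costs $O(\tau^2A_b)$. By (B7), the first term is

$$
\frac1{2m}\sum_l\bar a_l\mathbb E[\bar\sigma_i\bar\sigma_l]\,\omega_l+O\big((\sqrt\kappa+1/L)A_b\big).
$$

In the second term, replacing the $\tanh$ by $v\cdot x/4$ costs $O(\kappa(LA_b+n^{-1/2}))$, by (B1) and (B3). By (B2), what remains is $\frac14\mathbb E_{\mathcal D_\lambda}[(v\cdot x)\varphi_\tau(v\cdot x)pp^\top]\omega_i$, up to the same error. The function $a\varphi_\tau(a)$ is odd and uniformly bounded, so (B7) makes this $O(A_b/L)$. Since $\sqrt\kappa+1/L\le2L\kappa$, we obtain (B6).

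**Step 5: closing the estimates.** Put

$$
Z_b=\tau n^{-1/2}\exp\int_0^tr_b=\tau\,n^{\Lambda_b-1/2+o(1)},\qquad X=\max_bZ_b/\tau.
$$

For a small constant $\delta_1$, let $t_1$ be the time at which $X=\delta_1$. Then $t_1=T+o(1)$. Until $t_1$, the loser's $Z_b$ is at most $\tau n^{-c}$. Since $\log X$ grows at rate at least $cL$, we have $\int_0^t\sqrt X\le C\sqrt{X(t)}/L$.

Suppose that $A\le C_1\tau X$ up to some time $t\le t_1$, where $C_1\ge1$ and $C_1\delta_1\le1$. Then (B5) gives

$$
\Delta\le C\tau\big(L^{-2}+\sqrt{C_1X}\big),\qquad \int_0^tL\kappa\le C\big(L^{-1/2}+\sqrt{C_1\delta_1}\big). \tag{B8}
$$

By (B6), $\dot A_b\le(r_b+1)A_b+CL\kappa(A_b+\tau n^{-1/2})$. Hence $A_b\le CZ_b$, with $C$ independent of $C_1$ and $\delta_1$. Choose $C_1>4C$, and then choose $\delta_1$ small. The assumed bounds on $A$ and $\kappa$ both improve strictly, so they hold on all of $[0,t_1]$.

This proves item 1. For $t\le T-\varepsilon$ we have $X\le n^{-c}$, so (B3) and (B8) give $\|h-v\cdot x/2\|_2=O(\tau^3)$.

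**Step 6: the winner's direction.** For the winner, let $e_i$ be the coefficient of $\omega_i/Z$ along $(u_z+\bar a_iu_S)/\sqrt2$. This is the eigenvector of $\bar a_iP$ with eigenvalue $1$, and the other eigenvalues are at most $0$.

By (B6), the rest of $\omega_i/Z$ is damped at rate at least $cL$ and is forced by $O(1+L\kappa)$. By (B8), its norm has time integral $O(1/L)$, and is $O(\sqrt{\delta_1})+o(1)$ at $t_1$. Consequently

$$
\dot e_i=-\frac1m\sum_{l:\,\bar a_l=\bar a_i}B_{il}e_l+\text{an error of time integral }O(\sqrt{\delta_1})+o(1).
$$

Given all $\bar a_l$ and $\xi_l$, the $B_{il}$ are deterministic, while the $e_l(0)$ are independent, centered and bounded. The variable

$$
\int_0^{t_1}\Big|\frac1m\sum_{l:\,\bar a_l=\bar a_i}B_{il}\,e_l(0)\Big|\,dt
$$

thus has sub-Gaussian norm $O(m^{-1/2})$. With high probability, it is $o(1)$ for all $i$. Gronwall's inequality now gives

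$$
\max_i|e_i(t_1)-e_i(0)|=O(\sqrt{\delta_1})+o(1).
$$

Set $\iota_i=\operatorname{sgn}e_i(0)$, which gives item 2. The density of $e_i(0)$ is bounded by an absolute constant, so all but a fraction $C\zeta$ of the neurons have $|e_i(0)|\ge\zeta$. If $\delta_1$ is small enough, these neurons have $\alpha_i,\beta_i\ge\delta_1\zeta\tau/2$ at time $t_1$.

**Step 7: the other weights remain spread out.** Let $u$ be either a coordinate vector outside both sets of hard bits, or the normalized difference of the coordinate vectors of two of the winner's bits $p_1,\dots,p_k$. Let $D_i=\max_u|u\cdot w_i|$.

Reflection along $u$ flips one bit or exchanges two. It preserves each $\chi_bI_b$ outside a set of measure $O(n^{-1/4})$. The exceptional set occurs only for soft bits and is bounded by Berry–Esseen.

Apply (B2) to $u\cdot F(w_i)$ with $w^1=(u\cdot w_i)u$. By the reflection, the term containing $w^0$ is $O(n^{-1/4})$. The main term vanishes on averaging over the bit $z$ of feature $b$. Also, $u\cdot\mu$ and $u\cdot v$ are $O(n^{-1/4})$. Together with (B4), this gives

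$$
\dot D_i\le CL\kappa D_i+C\big(\tau^3+\Delta+\tau\sqrt X\big).
$$

By (B8), $D_i(t_1)=O(\tau^2)$. Combined with item 1, this gives $\|w_i^\perp(t_1)\|_\infty=O(\tau^2)$. ∎

### B.2 Capture: proof of Lemma 2

Fix a good neuron and drop its index. Consider $[t_1,t_1+C_2\tau]$, where $C_2$ will be chosen later. All first-layer weights have norm $O(\tau)$ there, so $\Phi=O(\tau)$ and $|a|=1+o(1)$. Stop when $\nu\le\delta M$. Before stopping, and as long as $\alpha,\beta\ge c_1\tau/2$, we have $\nu\ge\delta c_1\tau/2$.

Enlarge $D$ from Step 7 to include the weights on the loser's hard bits. For those weights, use the reflection that negates all of these bits. While $D\le\tau^{3/2}$, Berry–Esseen shows that the sum over non-hard coordinates falls in any given interval of length $O(D)$ with probability $O(LD)$. The reflection argument therefore gives $\dot D\le CLD+C\tau$. Hence $D=O(\tau^2)$ throughout the interval.

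For the same reason, deleting the entries of $w^\perp$ on both sets of hard bits changes $F$ by $o(1)$. Let $Y$ be the linear form $w^\perp\cdot x$ after this deletion. The loser's term in (A1) now vanishes. The pair $(I,Y)$ is independent of $(z,S)$ and has the same law as $(I,-Y)$. Atoms of $Y$ have mass $o(1)$.

Let $\rho>0$ be the winner's weight $\rho_b$. Averaging (A1) over the signs of $z$ and $S$ gives

$$
\begin{aligned}
\dot\alpha&=\tfrac\rho2\,\mathbb E\big[I\,\mathbf 1\{|Y+\alpha|<\beta|S|\}\big]+o(1),\\
\dot\beta&=\tfrac\rho2\,\mathbb E\big[I\,|S|\,\mathbf 1\{|Y+\beta|S||<\alpha\}\big]+o(1),\\
\dot\nu&=-\tfrac\rho{4\nu}\,\mathbb E\big[I\,|Y|\,\mathbf 1\{|\alpha-\beta|S||<|Y|<\alpha+\beta|S|\}\big]+o(1).
\end{aligned}
$$

So $\alpha$ and $\beta$ decrease by at most $o(\tau)$, which preserves their assumed lower bounds. Likewise, $\nu$ increases by at most $o(\tau)$.

When $-\alpha<Y<0$, at least one of the first two indicators equals one. Choose a constant $g_0>0$ below every element of $W$. Then

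$$
\dot\alpha+\dot\beta\ge\frac{\rho}{4\sqrt k}\,\mathbb P(|g|<g_0,\ |Y|<\alpha)-o(1).
$$

All coefficients of $g$ and $Y/\nu$ are $o(1)$. Every subsequential limit of this pair is thus a centered Gaussian pair with unit variances. Such a pair is the image of a standard planar Gaussian under two unit linear forms. So it lies in $(-a,a)^2$ with probability at least that of the disk of radius $a$.

Since $\alpha/\nu$ is bounded below, we get $\dot\alpha+\dot\beta\ge c$, with $c>0$ independent of $C_2$. Finally, $M\ge(\alpha+\beta)/\sqrt k$. For large $C_2$, the stopping condition must be reached. ∎

### B.3 Fitting: proof of Lemma 3

In this subsection, constants depend only on $k$ and $H$. Other dependence is confined to $o(1)$ terms. All neurons remain bounded by such a constant on $[t_1,t_1+H+1]$.

**The reference curve.** Put $R=1-\tanh\big(a^*\min(\alpha^*,\beta^*|S|)/4\big)$. Starting from $(1,0,0)$, fix a solution of

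$$
\dot a^*=\tfrac12\mathbb E[R\min(\alpha^*,\beta^*|S|)],\qquad \dot\alpha^*=\tfrac{a^*}2\mathbb E[R\vartheta],\qquad \dot\beta^*=\tfrac{a^*}2\mathbb E[R(1-\vartheta)|S|].
$$

Here $\vartheta=\vartheta(t,|S|)\in[0,1]$ equals $1$ if $\alpha^*<\beta^*|S|$ and $0$ if $\alpha^*>\beta^*|S|$. This differential inclusion is upper semicontinuous, with compact convex values and linear growth. It therefore has a global solution [Fil88].

All three coordinates are nondecreasing, and $(a^*)^2=1+(\alpha^*)^2+(\beta^*)^2$. Since $k^{-1/2}\le|S|\le k^{1/2}$, the inequalities $\alpha^*\le\sqrt k\beta^*$ and $\beta^*\le\sqrt k\alpha^*$ are preserved. Moreover, $\dot\alpha^*+\dot\beta^*$ is bounded away from zero on bounded sets. Hence $\alpha^*$ and $\beta^*$ both tend to infinity.

Averaging $a_i^*\sigma(w_i^*\cdot x)$ over the four values of $(\bar a_i,\iota_i)$ gives

$$
h^*=\tfrac12\,\chi\,a^*\min(\alpha^*,\beta^*|S|),\qquad \chi-\tanh(h^*/2)=\chi R.
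$$

**A clean distribution.** Let $\mathbb E^\circ$ refer to inputs with density $1+\rho_s\chi_c\chi_s$ and label $\chi$. This joint law is within $C\varepsilon'+o(1)$ of the training law in total variation. Under it, the winner's hard bits are uniform, and

$$
\mathbb E^\circ[w^\perp\cdot x\mid z,S]=0 \tag{B9}
$$

for every $w^\perp$ orthogonal to $u_z$ and $u_S$. Indeed, $p_1,\dots,p_k$ are exchangeable, and negating all coordinates outside the winner's hard bits preserves the law.

Let $\Omega$ be the maximum of $|a_i-a_i^*|+\|w_i-w_i^*\|$ over good neurons. Put $\Gamma=\Omega+\zeta+\sqrt{\varepsilon'}+o(1)$. By Lemma 1, $\|h-h^*\|_2\le C\Gamma$. By Cauchy–Schwarz, every good neuron satisfies

$$
\dot w_i=|a_i|\,\mathbb E^\circ\big[R\,z_i\operatorname{sgn}(S_i)\,\sigma'(w_i\cdot x)\,x\big]+O(\Gamma),\qquad \dot a_i=\dot a_i^*+O(\Gamma). \tag{B10}
$$

Call an input *favorable* for neuron $i$ if $z_iS_i>0$. The reference $w_i^*$ satisfies the first equation of (B10) exactly, with $a^*$ in place of $|a_i|$ and with the gate

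$$
\sigma_i^*=\begin{cases}\mathbf 1\{z_i>0\}&\text{on favorable inputs},\\ 1-\vartheta&\text{if }z_i>0>S_i,\\ \vartheta&\text{if }z_i<0<S_i.\end{cases}
$$

This follows from (B9) by summing over the four sign patterns of $(z_i,S_i)$. Note that $\sigma_i^*$ is a subgradient of $\sigma$ at $w_i^*\cdot x$.

**Three inequalities.** Suppose that $M_i>0$ and $\nu_i\le2\delta M_i$, and put $Y=w_i^\perp\cdot x$. On favorable inputs, $\sigma'(w_i\cdot x)=\sigma_i^*$ unless $|Y|\ge M_i$. By the fourth moment bound, this exception has probability $O(\delta^4)$. We may therefore use $\sigma_i^*$ on favorable inputs in (B10), at a cost $O(\delta^2)$.

*The signal grows.* Fix $s=k^{\pm1/2}$ and condition on $|S|$. Favorable inputs contribute $|a_i|R(1+s|S|)/4$ to the velocity of $\alpha_i+s\beta_i$. The other inputs contribute at least $-|a_i|R\,|1-s|S||/4$, whatever their gates are. The sum is at least $|a_i|R/(2k)$. Since $R$ is bounded below on our time interval,

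$$
\dot M_i\ge c-C(\Gamma+\delta^2). \tag{B11}
$$

*The remainder barely grows.* By (B9), favorable inputs contribute zero to $w_i^\perp\cdot\dot w_i$. On the other inputs, $z_i\operatorname{sgn}S_i=-1$, and monotonicity gives

$$
\sigma'(w_i\cdot x)\,Y\ge\sigma'(\alpha_iz_i+\beta_iS_i)\,Y.
$$

The right side has mean zero given $(z,S)$. Therefore

$$
\dot\nu_i\le C(\Gamma+\delta^2). \tag{B12}
$$

*The neuron follows the reference.* On favorable inputs the two gates now agree. On the other inputs, monotonicity of subgradients gives

$$
\big(\sigma'(w_i\cdot x)-\sigma_i^*\big)\,(w_i-w_i^*)\cdot x\ge0,
$$

and this term enters with a negative sign. Thus

$$
\frac d{dt}\big(|a_i-a_i^*|+\|w_i-w_i^*\|\big)\le C(\Gamma+\delta^2). \tag{B13}
$$

**Closing the estimates.** Stop at the first time some good neuron has $t\ge t_{2,i}$ and $\nu_i\ge2\delta M_i$. Up to time $\max_it_{2,i}$, we have $\Omega=o(1)$. Afterwards, (B13) applies to all good neurons. So Gronwall's inequality gives $\Gamma\le C\delta^2$ until the stop.

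For small $\delta$, (B11) and (B12) then give $\dot M_i\ge c/2$ and $\dot\nu_i\le\delta c/2$ for $t\ge t_{2,i}$. Hence $\nu_i\le\delta M_i+1/n<2\delta M_i$, and the stop never occurs. ∎

### B.4 Proof of Theorem 1

**(a)** On $[\varepsilon,T-\varepsilon]$, we have $\|v\|\ge c\tau$, and $v\cdot x/\|v\|$ is asymptotically Gaussian. By Lemma 1, $\operatorname{sgn}h=\operatorname{sgn}(v\cdot x)$ on all but a fraction $o(1)$ of inputs. Any function of the soft bits that is bounded by one has correlation $O(1/L)$ with each feature. The claim about the loss follows from $\|h\|_2=O(\tau)$.

**(b)** Apply Lemmas 1 and 2 with small $\zeta$ and $\delta$, and use $M_i\le\sqrt2\|w_i\|$.

**(c)** Choose $t_\varepsilon$ so that, after the reference curve has run for time $t_\varepsilon-1$, every input has $\chi h^*\ge1$ and $2\log(1+e^{-\chi h^*})\le\varepsilon/2$. This choice depends only on $k$ and $\varepsilon$.

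Take $\zeta=\delta^2$ and $\varepsilon_0=\delta^4$. By Lemma 3, $\|h-h^*\|_2\le C\delta^2$. The training loss is then at most $\varepsilon/2+C\delta^2$. Also, $\operatorname{sgn}h=\chi$ outside a set of uniform measure $C\delta^4$. This gives both correlation bounds, because the winner is close to $\chi$, while the loser is unbiased and independent of $\chi$.

Now let $a'$ be any last layer with $\frac1m\sum_i(a_i')^2\le H^2$. Replacing every $w_i$ by $w_i^*$ changes its output in $L^2$ by at most

$$
H\Big(\frac1m\sum_i\|w_i-w_i^*\|^2\Big)^{1/2}\le C\delta.
$$

The resulting predictor is independent of the loser, so by convexity its loss for that feature is at least $2\log2$. The loss is 2-Lipschitz. Taking $\delta$ small in terms of $k,\varepsilon,H$ completes the proof. ∎

### B.5 Designing the features: proof of Lemma 4

Choose a large $K$, and then a large $d_0\ge3\max(1,\theta)/\rho_0$. Constants below depend only on $\rho_0$ and the $k_j$. Put

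$$
d_j=d_0K^j,\qquad W^{(a)}=[K^{-a-1/2},K^{-a+1/2}],
$$

$$
W_j=[\ell_j,K^{-N+1/2}]\ \cup\bigcup_{i<j:\ i\text{ beats }j}W^{(j-i)},
$$

where $\ell_j\in(0,K^{-N+1/2}]$ is arbitrary for now. The intervals have disjoint interiors, and $\mathbb P(|G|\in W_j)\le K^{-1/2}\le\varepsilon_1$.

**Pairs.** Fix $i<j$. Put $s_b=\sqrt{1-V_b^2/\Sigma^2}$ and $\Xi(t)=\int_0^t(\sqrt{2\pi}\,\Sigma)^{-1}dt'$. Since $V_j\ge V_i$, we have $s_i^2\ge\frac12$. Thus

$$
\Lambda_i=\rho_i\gamma_{k_i}\big(1+O(K^{-1/2})\big)\,\Xi. \tag{B14}
$$

Let $t_0\le1$ be the time at which $V_i=\theta$. Then $t_0\le C\theta/d_i$. On $[0,1]$ we have $\Sigma\ge c(\theta+d_jt)$, so $\Xi(t_0)\le CN\log K/d_0$.

For $t\ge t_0$, the quantity $s_j=\sqrt{\theta^2+V_i^2}/\Sigma$ lies between two constant multiples of $K^{i-j}$. Hence $s_j|G|$ lies in the interior of $W^{(j-i)}$ with probability $1-O(K^{-1/2})$. It follows that

$$
\Lambda_j=\rho_j\gamma_{k_j}\big(\mathbf 1\{j\text{ beats }i\}+O(K^{-1/2})\big)\,\Xi+O(N\log K/d_0). \tag{B15}
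$$

At the time when $\Lambda_i=\frac12$, (B14) and (B15) give

$$
\Lambda_j=\frac{\rho_j\gamma_{k_j}}{2\rho_i\gamma_{k_i}}\,\mathbf 1\{j\text{ beats }i\}+O\big(K^{-1/2}+N\log K/d_0\big).
$$

Since $\rho_j/\rho_i\ge\rho_0$, this proves items 1 and 2.

For $\theta\le1$, the choices of $K$ and $d_0$ do not depend on $\theta$. As $\theta\to0$,

$$
\Xi(1)\ge c\int_0^1\frac{dt}{\theta+d_Nt}\to\infty.
$$

So by (B14), the first arrival in every pair is at most $1$ when $\theta$ is small.

**Features alone.** Now $\Sigma^2=\theta^2+V_j^2$ and $s_j=\theta/\Sigma$. The value $\Lambda_j(T_j)$ is continuous in $\ell_j$. We examine the two ends of the range of $\ell_j$.

If $\ell_j=K^{-N+1/2}$, the probability in (1) is at least $\frac12$ whenever $V_j\ge\theta K^N$. Hence $\Lambda_j(T_j)\ge\Lambda_j(1)\to\infty$ as $\theta\to0$.

As $\ell_j\to0$, the limit of that probability is at most

$$
\mathbb P\big(|G|\theta/\Sigma>K^{-N}\big)\le\min(1,\theta K^N/\Sigma).
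$$

On $[0,T_j]$ we have $\Sigma\ge\max(\theta,c_jd_jt)$, with $c_j>0$ depending only on $T_j$. Therefore

$$
\lim_{\ell_j\to0}\Lambda_j(T_j)\le\int_0^{T_j}\min\Big(\frac1\Sigma,\frac{\theta K^N}{\Sigma^2}\Big)dt\le\frac{2+N\log K}{c_jd_j}.
$$

For large $d_0$, this is below $\frac12$ uniformly in $\theta$. Fix such a $d_0$, and then take $\theta$ small. The intermediate value theorem gives an $\ell_j$ with $\Lambda_j(T_j)=\frac12$. ∎

### B.6 Proofs of Theorem 2 and the corollaries

**Theorem 2.** Relabel the features so that $k_1>\dots>k_N$. Let $\varepsilon_0=\min_i\varepsilon_0(k_i,\varepsilon,H)$. Choose $\lambda_0<1$ such that

$$
1-\lambda_0\le\varepsilon_0/3,\qquad 2\lambda_0-1>\max_{i<j}\gamma_{k_i}/\gamma_{k_j}.
$$

This is possible because $\gamma_k$ strictly decreases in $k$. Apply Lemma 4 with $\rho_0=2\lambda_0-1$ and $\varepsilon_1=\min(\varepsilon,\varepsilon_0)/3$. Every experiment in the theorem then has the prescribed winner and satisfies $\varepsilon'\le\varepsilon_0$. Theorem 1 gives all the claims. ∎

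**Corollary 3.** Regard the $rN$ scores and the coefficients of $P$ as real variables. The $N(N-1)$ predictions are determined by the signs of polynomials of degree at most $r+1$ in these variables. By Warren's bound, there are at most $\exp(O_r(N\log N))$ patterns of predictions.

Choose a tournament uniformly at random. For a fixed pattern, the number of correct predictions is a sum of $\binom N2$ independent variables in $[0,2]$, each with mean $1$. By Hoeffding's inequality, it exceeds $(\frac12+\varepsilon)N(N-1)$ with probability at most $\exp(-\varepsilon^2N(N-1))$. For large $N$, some tournament therefore defeats all patterns. The last statement of Theorem 2 realizes it. ∎

**Corollary 4.** Apply Lemma 4 with $N=2$, $(k_1,k_2)=(k_s,k_c)$, $(T_1,T_2)=(K,1)$ and $\rho_0=2\lambda-1$, where $1$ beats $2$. Then apply Theorem 1(b). ∎
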